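# THE CURVES TRACED NEAR THEIR LIMIT POINTS BY THE TRAJECTORIES OF MONOTONE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Monteiro and Tsuchiya proved that a weighted, possibly infeasible, trajectory of a monotone horizontal linear complementarity problem (HLCP) reaches its limit along a well-defined direction. We determine how much more can be said about its shape. Allowing real data and any number of variables, we characterize the arcs that are exact affine images of a final piece of such a trajectory. They are the arcs of algebraic curves each of whose branches at infinity either is real of order at most two or has an asymptote with a real direction. For feasible trajectories, and for strictly monotone problems, exactly the first kind of branch remains. Under both restrictions, the branches must be real of order one. For example, some trajectory traces an arc of the oval $(1+x_1^2)(1+x_2^2)=2$, but no feasible trajectory does, and no trajectory traces an arc of a circle.

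## 1. Introduction

Let $P,Q$ be real $n\times n$ matrices and let $q\in\mathbb R^n$. The HLCP asks for $(x,y)$ such that
$$xy=0,\qquad Qy-Px=q,\qquad x,y\ge0, \tag{1}$$
where $xy$ is the componentwise product. Put $\mathcal L=\{(u,v)\in\mathbb R^{2n}:Qv=Pu\}$. We work under the following hypotheses.

**Assumption 1 (Monotonicity).** $u^Tv\ge0$ for all $(u,v)\in\mathcal L$.

**Assumption 2 (Solvability).** Problem (1) has a solution.

The problem is *strictly monotone* if $u^Tv>0$ for every nonzero $(u,v)\in\mathcal L$. Let $a>0$, and let $b=Qy^0-Px^0-q$ for some $x^0,y^0>0$. For each $t\in(0,1]$, the system
$$xy=ta,\qquad Qy-Px=q+tb \tag{2}$$
has a unique positive solution $(x(t),y(t))$. This *trajectory* converges to a solution of (1) as $t\to0$ (Kojima, Mizuno and Noma 1990; Monteiro and Tsuchiya 1996, Theorem 2.3). It is *feasible* if $b=0$.

Monteiro and Tsuchiya (1996) showed that the trajectory has a limiting direction, and identified it. Stoer and Wechs (1998, 1999) strengthened this to analyticity in $\sqrt t$ at $t=0$. Our purpose is to find all the restrictions on the shape of a final piece of a trajectory, as seen through affine maps.

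An *algebraic arc* in $\mathbb R^k$ consists of the following data:

- a nonsingular projective real curve $C$, regarded as a connected compact Riemann surface with a conjugation;
- a $k$-tuple $\gamma$ of real rational functions that maps $C$ birationally onto its image;
- a real point $p\in C$ at which $\gamma$ is finite, and one of the two sides of $p$ in the real locus.

A trajectory *traces* the arc if there is an affine map $\ell:\mathbb R^{2n}\to\mathbb R^k$ with $\ell(x(t),y(t))=\gamma(p(t))$ for all small $t>0$. Here $p(t)$ is a continuous injective path in the real locus that starts at $p(0)=p$ and moves to the chosen side. Trajectories are semialgebraic, so each of their nonconstant affine images has this form.

The poles of $\gamma$, real or not, are the branches at infinity of the image curve. The *order* of a pole is the largest pole order of a component of $\gamma$. We call a pole *flat* if near it $\gamma=hw+O(1)$, with $h$ a scalar meromorphic function and $w\in\mathbb R^k$. This means that the branch is asymptotic to a complex line with a real direction.

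**Theorem 1.1.** *The following statements hold for an algebraic arc, with the dimension $n$ unrestricted.*

*(a) It is traced by a feasible trajectory of a strictly monotone HLCP if and only if every pole of $\gamma$ is real and of order one.*

*(b) It is traced by a trajectory of a strictly monotone HLCP if and only if every pole of $\gamma$ is real and of order at most two. The same condition characterizes the arcs traced by feasible trajectories of monotone HLCPs.*

*(c) It is traced by a trajectory of a monotone HLCP if and only if every pole of $\gamma$ is either real and of order at most two, or flat.*

*In the strictly monotone cases one can take $Q=I$, $P$ symmetric positive definite, and $a=(1,\dots,1)$.*

The hyperbola $x_1x_2=1$ satisfies (a). The parabola satisfies (b) but not (a). The curves $x_1^3x_2=1$ and $(1+x_1^2)(1+x_2^2)=2$ satisfy (c) but not (b). The circle and the cubic $x_2=x_1^3$ satisfy none of the conditions.

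All the obstructions lie at infinity. Rational functions with simple real poles can match any Taylor polynomial, so no obstruction is visible in finitely many derivatives of the arc.

The theorem concerns sufficiently short final pieces and does not prescribe their parametrization. The problems we construct are very large and have no strictly complementary solution. We do not classify the arcs that occur under strict complementarity.

The algebraic study of central paths goes back to Bayer and Lagarias (1989). The closest work is that of De Loera, Sturmfels and Vinzant (2012), who found the equations, degree and reality properties of the central curve of a linear program. Hoşten, Shankar and Torres (2021) studied the degree for quadratic and semidefinite programs. Mohammad-Nezhad, Sampourmahani and Terlaky (2026) studied ramification at the limit point in the semidefinite case. These papers start from a problem and describe its curve. In the other direction, Deza, Nematollahi and Terlaky (2008) and Allamigeon, Benchimol, Gaubert and Joswig (2018) built central paths with prescribed approximate shapes. We know of no earlier exact characterization like Theorem 1.1.

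Section 2 proves that the conditions are necessary. Section 3 reduces the construction of a trajectory to the positivity of a quadratic form. Section 4 establishes this positivity on certain coverings of the line, and §5 deduces sufficiency. A lemma on real divisors is proved in the Appendix.

We write $\mathbb P=\mathbb R\cup\{\infty\}$ and $i=\sqrt{-1}$. For a finite set $A\subset\mathbb P$, $W(A)$ is the space of real rational functions of $\tau$ whose poles are simple and lie in $A$. The coordinate $\theta=(\tau-i)/(\tau+i)$ identifies $\mathbb P$ with the unit circle. The substitution $\tau\mapsto-\tau$ corresponds to $\theta\mapsto1/\theta$.

## 2. Behavior of the trajectories at their poles

In this section we continue a trajectory to complex values of $t$ and examine how it can become unbounded.

The matrix $[-P,Q]$ has full rank (Monteiro and Tsuchiya 1996, Theorem 2.1). Choose real vectors with $Qv^0-Pu^0=b$ and $Qv^1-Pu^1=q$, taking $(u^0,v^0)=0$ when $b=0$.

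**Lemma 2.1.** *Suppose that Assumption 1 holds and $a>0$, with $q,b$ arbitrary real vectors. Let $t,x,y$ be meromorphic functions of $\rho$ near $0$ that satisfy (2), with $t$ holomorphic and nonconstant. If $(x,y)$ has a pole at $0$, then the pole is flat, $t(0)\ne0$, $b\neq0$, and the problem is not strictly monotone.*

**Proof.** After interchanging $x_j$ and $y_j$ for some indices, we may assume that $y$ is holomorphic. Let $B$ be the set of $j$ for which $x_j$ has a pole. Then $y_B(0)=0$.

Let $\hat x$ be the principal part of $x$, and let $\mathcal P$ be the real span of the real and imaginary parts of its coefficients. Each $\xi\in\mathcal P$ is supported on $B$ and satisfies $(\xi,0)\in\mathcal L$. Hence the problem is not strictly monotone.

For $(u,v)\in\mathcal L$ we have $(u+c\xi)^Tv\ge0$ for all real $c$, so $\xi^Tv=0$. It follows that $\xi^Ty=\xi^T(v^1+tv^0)$. The left side vanishes at $\rho=0$, and therefore
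$$\xi^Ty=(t-t(0))\,\xi^Tv^0\qquad(\xi\in\mathcal P+i\mathcal P). \tag{3}$$
Put $\beta=\hat x^Tv^0$ and take $\xi=\hat x(\rho)$. This gives
$$t\Big(\sum_{j\in B}a_j+o(1)\Big)=(t-t(0))\beta .$$
Thus $\beta\not\equiv0$, and so $b\ne0$. Being a nonzero principal part, $\beta$ has a pole, say of order $e$. This forces $t(0)\ne0$.

Let $w=x_B/\beta$ and $r=(x_B-\hat x_B)/\beta$. Then $w-r\in\mathcal P+i\mathcal P$ and $(w-r)^Tv^0_B=1$. By (3),
$$\sum_{j\in B}a_j\xi_j/w_j=0\quad\text{whenever }\xi\in\mathcal P+i\mathcal P,\ \ \xi^Tv^0=0. \tag{4}$$
Write $\|h\|^2=\sum_{j\in B}a_j|h_j|^2$. Take $\xi=\operatorname{Im}(w-r)$ in (4), take imaginary parts, and apply the Cauchy–Schwarz inequality. We obtain
$$\|(\operatorname{Im}w)/w\|\le\|r/w\|\to0.$$
Hence $\operatorname{Re}w_j^{-2}\ge\frac12|w_j|^{-2}$ near $0$.

Next differentiate (4) with $\xi$ fixed, and then substitute $\xi=\overline{w'-r'}$. The Cauchy–Schwarz inequality now gives
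$$\|w'/w\|\le2\|r'/w\|. \tag{5}$$
Since $r'=O(\rho^{e-1})$, we have $r_j'/w_j=O(1/(\rho x_j))=O(1)$. So each $w_j$ has a bounded logarithmic derivative, and is therefore finite and nonzero at $0$. Using (5) again gives $w=w(0)+O(\rho^e)$. The vector $w(0)$ is real, and $x_B=\beta w(0)+O(1)$. □

**Proof of necessity in Theorem 1.1.** The set $\{(s,x(s^2),y(s^2)):0<s<1\}$ is a semialgebraic analytic arc, so its Zariski closure is an irreducible real curve. Let $X$ be its normalization. The map $\ell$ induces a real surjective map $\pi:X\to C$ with $\gamma\circ\pi=\ell(x,y)$.

Let $c$ be a pole of $\gamma$, and let $\pi(c')=c$. Then $(x,y)$ has a pole at $c'$. If $s(c')$ is finite, Lemma 2.1 shows that $c$ is flat, that $b\ne0$, and that the problem is not strictly monotone.

Suppose that $s(c')=\infty$. For $t>0$, every complex solution of (2) is real, because $(\operatorname{Im}x,\operatorname{Im}y)\in\mathcal L$ while
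$$\operatorname{Im}x_j\operatorname{Im}y_j=-ta_j(\operatorname{Im}x_j)^2/|x_j|^2.$$
(For hyperplane arrangements this reality property is due to Varchenko 1995.) If $s$ has a pole of order $e$ at $c'$, then $s$ is real along $2e$ arcs issuing from $c'$. All of them lie in the real locus, so $c'$ is real and $e=1$.

The pair $(x/t,y/t)$ satisfies (2) with parameter $1/t$ and with $q,b$ interchanged. By Lemma 2.1 it is bounded at $c'$. Hence $c$ is real and of order at most two.

If in addition $b=0$ and the problem is strictly monotone, then along the real branch
$$\|(x-u^1,y-v^1)\|_2^2=O\big((x-u^1)^T(y-v^1)\big)=O\big(s^2+\|(x,y)\|_2\big).$$
So $(x,y)=O(s)$, and the order is one. □

## 3. Trajectories that contain prescribed functions

In this section we give a criterion for a space of functions to be realized by a trajectory.

Let $U\subset V$ be finite-dimensional subspaces of a commutative real algebra. Let $U^\perp$ be the space of linear functionals on $V$ that vanish on $U$. A *list* in $V$ is a finite family of invertible elements $z_j$ with $z_j,1/z_j\in V$, together with weights $a_j>0$. Its *form* is
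$$\mathcal T(F)=\sum_ja_jF(z_j)F(1/z_j),\qquad F\in U^\perp .$$
We write $U\prec V$ if some list has a positive definite form.

**Lemma 3.1.** *The following statements hold.*

*(a) If $U\prec V\prec V'$, then $U\prec V'$.*

*(b) If $U\prec V$ and $U'\prec V'$, then $U+U'\prec V+V'$.*

*(c) Let $\lambda$ be a nonconstant real rational function with $\lambda^{-1}(\mathbb P)=\mathbb P$, and let $A$ be its set of poles. Then $\operatorname{span}\{\lambda\}\prec W(A)$.*

**Proof.** In (a), the form of the first list is positive semidefinite, and the form of the second is positive definite on its kernel. Join the lists, multiplying the weights of the first by a large constant. For (b), simply join the lists.

For (c), a real Möbius change of variable lets us write $\lambda=c_\infty+\sum_{\alpha\in A}c_\alpha/(\tau-\alpha)$, with all the residues $c_\alpha$ of one sign. The element $z=1$ gives $\operatorname{span}\{\lambda\}\prec\operatorname{span}\{1,\lambda\}$.

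Now use the elements $(\tau-\beta)/(\tau-\alpha)$, for $\alpha\ne\beta$ in $A$, with weights $c_\alpha c_\beta/(\alpha-\beta)^2$. If $F(1)=F(\lambda)=0$ and $F_\alpha=F(1/(\tau-\alpha))$, their form is
$$-\sum_{\alpha\ne\beta}c_\alpha c_\beta F_\alpha F_\beta=\sum_\alpha c_\alpha^2F_\alpha^2 .$$
Part (a) completes the proof. □

The next proof uses the extension device of Minty (1962) and a multiple secant formula of the kind studied by Schnabel (1983).

**Lemma 3.2.** *Let $V$ consist of germs of real meromorphic functions of $s$ at $0$, with at most simple poles. Let $U$ be $\operatorname{span}\{1/s\}$ or $\operatorname{span}\{1/s,s\}$. Suppose that some list has a positive semidefinite form, and that its elements, their reciprocals and $U$ together span $V$.*

*Then there are a trajectory of a monotone HLCP and a constant $c>0$ such that, for each $f\in V$, the function $sf(s)$ with $s=\sqrt{ct}$ is an affine function of $(x(t),y(t))$ for small $t$. The trajectory is feasible if $U=\operatorname{span}\{1/s\}$. If $U\prec V$, one can take $Q=I$, $P$ symmetric positive definite, and $a=(1,\dots,1)$.*

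**Proof.** If $s\in U$, add $s$ to the list, which does not change the form. Change signs so that every $z_j$ is positive for small $s>0$. Put $\bar x_j=\sqrt{a_j}\,z_j$ and $\bar y_j=\sqrt{a_j}/z_j$.

The pairs $(u,v)=(F(\bar x),F(\bar y))$ with $F\in U^\perp$ form a subspace on which $\|v-u\|_2\le\|v+u\|_2$. Hence $v-u=K(v+u)$ for a linear contraction $K$. Extend $K$ by zero on the orthogonal complement of its domain. Then $Q=I-K$ and $P=I+K$ satisfy Assumption 1.

Every $F\in U^\perp$ annihilates the components of $Q\bar y-P\bar x$. This vector therefore equals $q/s+bs$, with $b=0$ if $s\notin U$. So $(x,y)=s(\bar x,\bar y)$ satisfies (2) with $t=s^2$. It is bounded as $s\to0$, which gives Assumption 2. After rescaling $t$, it is positive on $(0,1]$. The assertion about $sf(s)$ follows from the spanning hypothesis.

If $U\prec V$, the spanning hypothesis is automatic. Approximate the weights by rationals, clear denominators and repeat elements, so that all weights equal $1$. Then append the reciprocal of every element. For a basis $(F_l)$ of $U^\perp$, put $G=(F_l(z_j))_{jl}$ and $H=(F_l(1/z_j))_{jl}$. The matrix $G^TH$ is symmetric positive definite, and hence so is
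$$P=H(G^TH)^{-1}H^T+I-G(G^TG)^{-1}G^T.$$
Since $PG=H$, we can use this $P$ and $Q=I$ in the preceding paragraph. No rescaling is needed, because a positive definite problem has a trajectory for every $b$. □

## 4. Functions on a nearly trivial covering of the line

This section contains the main step of the construction. Fix integers $d\ge2$ and $\mu\ge1$. For real $\varepsilon$ near $0$, let
$$H_\varepsilon(\tau,v)=\prod_{l=1}^d\big(v-v_l(\tau,\varepsilon)\big)$$
satisfy the following conditions.

- **(H1)** The $v_l$ are real analytic for $\tau\in\mathbb P$ and small $\varepsilon$, and the functions $v_l(\cdot,0)$ are distinct real constants.
- **(H2)** Each coefficient of $H_\varepsilon$, as a polynomial in $v$, is a real polynomial in $\tau$ of degree at most $2\mu$ divided by $(1+\tau^2)^\mu$.
- **(H3)** $H_\varepsilon$ is even in $\tau$.

Let $X$ be the compact Riemann surface of the curve $H_\varepsilon=0$. It may be disconnected. For small $\varepsilon$, its part over $\mathbb P$ consists of $d$ real *sheets* $v=v_l$. Let $\tilde V(A)$ be the space of real meromorphic functions on $X$ whose poles are simple and lie over $A$.

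**Theorem 4.1.** *Let $E=\{\infty\}$ or $E=\{1,-1,\infty\}$. If $|\varepsilon|$ is small enough, then every finite subset of $\mathbb P\setminus E$ lies in a finite set $A=-A\subset\mathbb P\setminus E$ such that $W(A)\prec\tilde V(A)$.*

The proof rests on one observation. At $\varepsilon=0$, consider a function equal to $-1/z(\tau)$ on one sheet and to $z(\tau)$ on the others. It differs from its reciprocal by a function of $\tau$, so it contributes a square to the form. We build enough such functions as products of relatively few factors. Because the factors are few, they can all be deformed to $\varepsilon\ne0$.

We need three lemmas. The first is a variant of the results of Scheiderer (2000) on divisors supported at real points, and is proved in the Appendix.

**Lemma 4.2.** *Let $\Sigma$ be a nonempty, conjugation-invariant, finite union of fibers of $\tau$. Let $f$ be a real meromorphic function that is not identically zero on any component of $X$. Then there is a real meromorphic function $g$ such that $g/f-1$ vanishes to any prescribed order on $\Sigma$, and all zeros and poles of $g$ outside $\Sigma$ are real, simple and not over $E$.*

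Let $\mathcal R$ be the ring of real rational functions with no poles outside $\mathbb P$. Put $m=\mu(d-1)$, $\omega=(1+\tau^2)^m$, and
$$\mathcal O=\mathcal R+\omega(\mathcal Rv+\dots+\mathcal Rv^{d-1}).$$
Reducing $v^j$ modulo $H_\varepsilon$, for $j\le2d-2$, produces coefficients in $\omega^{-1}\mathcal R$. Hence $\mathcal O$ is a ring. It lies in the integral closure $\tilde{\mathcal O}$ of $\mathcal R$, which consists of the real meromorphic functions on $X$ with only real poles.

Put $V(A)=\tilde V(A)\cap\mathcal O$ and $W_0(A)=W(A)\cap\omega\mathcal R$. The Vandermonde matrix $G(\tau)=(v_l^{\,j})_{1\le l\le d,\ 0\le j<d}$ is invertible on $\mathbb P$, so
$$V(A)=W(A)\oplus W_0(A)v\oplus\dots\oplus W_0(A)v^{d-1}. \tag{6}$$
Comparing degrees of numerators shows that, for distinct real $\alpha_j$,
$$1,\ \frac1{\tau-\alpha_1},\ \dots,\ \frac1{\tau-\alpha_{2m-1}}\quad\text{form a basis of }\mathcal R/\omega\mathcal R. \tag{7}$$

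Set $K=15d^2m$, $L=7K^2$ and $N=4\,(L!)$. Given distinct numbers $\kappa_\nu$ of modulus one, indexed by $\nu\in\mathbb Z/6$, let $S_\nu=\{\theta^N=\kappa_\nu\}\subset\mathbb P$. For $m\le j<L$ and $\zeta^{N/j}\kappa_\nu=1$, define
$$\varphi_{j,\zeta}=i\,\frac{1+\zeta\theta^j}{1-\zeta\theta^j}
=i\,\frac{1+\theta^N/\kappa_\nu+2\sum_{0<h<N/j}\zeta^h\theta^{hj}}{1-\theta^N/\kappa_\nu}. \tag{8}$$
This is a real rational function of $\tau$ with simple zeros and poles in $S_\nu$. It satisfies $1/\varphi_{j,\zeta}=-\varphi_{j,-\zeta}$ and $\varphi_{j,\zeta}^2\equiv-1\pmod\omega$.

Let $\Phi_\nu$ contain all these functions for $j=K$ and $j=K+1$. For every other $j$, let it contain two of them, with different values of $\zeta^2$. Then $|\Phi_\nu|\le3N/K$.

**Lemma 4.3.** *The space $W_0(S_\nu\cup S_{\nu+1}\cup S_{\nu+2})$ is spanned by the functions $z+1/z$, where $z\in\Phi_\nu$ or $z\in\Phi_\nu\Phi_{\nu+1}\Phi_{\nu+2}$.*

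**Proof.** These functions are real and lie in the space, so we may work over $\mathbb C$. The complexified space has the basis $\theta^l/\Delta$, $m\le l\le3N-m$, where $\Delta$ is the product of the three denominators $1-\theta^N/\kappa$.

Consider the triple products with $j=K,K,K+1$. Expanding by (8), we see that $z+1/z$ is twice the part of $z$ of odd total degree in the three parameters $\zeta$. As these parameters vary, the monomials in them are linearly independent. So the span contains $\theta^l/\Delta$ whenever
$$l=hK+h'(K+1),\qquad 2\le h\le\frac{2N}K-2,\qquad 0<h'<\frac N{K+1},\qquad h+h'\text{ odd}.$$
For fixed $l$, the equation and the parity condition determine $h'(K+1)$ modulo $2K(K+1)$. If $L\le l\le3N-L$, the inequalities allow it an interval of length at least $L-2K>2K(K+1)$. Thus all these values of $l$ are obtained.

For $m\le j<L$, the polynomial $\Delta\cdot(\varphi_{j,\zeta}+1/\varphi_{j,\zeta})$ has extreme terms $\zeta\theta^j$ and $\zeta^{-1}\theta^{3N-j}$, up to nonzero constants independent of $\zeta$. The two values of $\zeta$ separate these terms. Downward induction on $j$ gives the remaining basis elements. □

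Call a finite set $A\subset\mathbb P\setminus E$ *admissible* if $W(A)\prec V(A)$.

**Lemma 4.4.** *For each $\xi\in\mathbb P$ there are an open arc $I\ni\xi$, a set $S'$ of at least $2m$ points, and $\varepsilon_\xi>0$ with the following property. If $|\varepsilon|<\varepsilon_\xi$ and $\xi'\in I\setminus E$, then $S'\cup\{\xi'\}$ lies in an admissible set.*

**Proof.** Rotations of $\theta$ preserve $\mathcal R$, $\mathcal O$, (H1) and (H2), and this proof does not use (H3). After a rotation, which also moves $E$, we can choose the $\kappa_\nu$ so that $\xi\in S_0$, no $S_\nu$ contains $\infty$, and $S_1,\dots,S_5$ miss $E$. Put $\Xi=S_0\cap(E\cup\{\xi\})$, so that $|\Xi|\le4$.

*Step 1: coordinates.* To each $\alpha\in\bigcup S_\nu$ attach two *nodes* $(\alpha,0)$ and $(\alpha,1)$, placed at $\alpha+\vartheta_\alpha$ and $\alpha+\vartheta_\alpha+\delta_\alpha$ respectively. We require $\vartheta_\alpha=0$ outside $\Xi$ and $\delta_\alpha=0$ on $\Xi$. Write $\tau_o$ for the position of the node $o$, and let $A$ be the set of positions. The *base point* is $(\varepsilon,\vartheta,\delta)=0$.

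Given $c\in\mathbb R^d$ and a vector $r_o\in\mathbb R^d$ for each node, define $\Lambda(c,r)=\sum_{j<d}f_jv^j$ by
$$(f_j)_j=G(\infty)^{-1}c+\sum_o\frac{G(\tau_o)^{-1}r_o}{\tau-\tau_o}.$$
On sheet $l$ this function has the value $c_l$ at $\infty$, and the node $o$ contributes the residue $r_{ol}$.

Let $J(c,r)=(f_1,\dots,f_{d-1})\bmod\omega$. By (7), $J$ is surjective, so its kernel $\mathcal V$ varies continuously with the parameters. By (6), $\Lambda(\mathcal V)=V(A)$.

Let $\mathcal W\subset\mathcal V$ consist of the $(c,r)$ whose entries do not depend on the sheet. Then $\Lambda(\mathcal W)=W(A)$. At $\varepsilon=0$, the equation $J=0$ says that the restrictions to the $d$ sheets are congruent modulo $\omega$.

*Step 2: the factors.* Restrict $(\delta_\alpha)_{\alpha\in S_\nu}$ to the subspace defined by $\delta|_\Xi=0$ and
$$\sum_{\alpha\in S_\nu}\frac{\operatorname{ord}_\alpha(\varphi)\,\delta_\alpha}{\tau-\alpha}\equiv0\pmod\omega\qquad(\varphi\in\Phi_\nu). \tag{9}$$
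By the choice of $K$, its dimension is at least
$$N-2m|\Phi_\nu|-4\ \ge\ 2d^2(2m-1)|\Phi_\nu|.$$
We can therefore select $2d^2(2m-1)|\Phi_\nu|$ points of $S_\nu$ whose coordinates $\delta_\alpha$ are linearly independent on this subspace.

A *label* is a quadruple $(\nu,\iota,\varphi,l_0)$ with $\iota\in\{0,1\}$, $\varphi\in\Phi_\nu$ and $1\le l_0\le d$. To each pair consisting of a label and a sheet, assign $2m-1$ selected points of $S_{\nu+3}$, using no point twice. For each label, designate zeros and poles on sheet $l$ as follows.

- If $l\ne l_0$, take the nodes $(\alpha,\iota)$ attached to the zeros and poles of $\varphi$. If $l=l_0$, interchange these zeros and poles.
- For each point $\alpha$ assigned to this label and sheet, add the zero $(\alpha,0)$ and the pole $(\alpha,1)$.

Let $Z_l$ and $\Pi_l$ be the monic polynomials whose roots are the positions of these zeros and poles. They have equal degrees.

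Given $c$, we seek $f=\Lambda(c,r)$, with $r$ supported on the designated poles, such that on each sheet $l$ the product $\Pi_lf$ vanishes at the roots of $Z_l$. This is a square linear system for $r$. Its coefficients are analytic in the parameters, because the off-diagonal entries of $G(\tau)G(\tau_o)^{-1}$ vanish at $\tau=\tau_o$. At $\varepsilon=0$ its unique solution is $f=c_lZ_l/\Pi_l$ on sheet $l$. Hence it is uniquely solvable near the base point, and
$$f=h_lZ_l/\Pi_l\quad\text{on sheet }l, \tag{10}$$
where $h_l$ is analytic in real $\tau$ and the parameters.

At the base point, choose $c$ so that $f=\varphi$ on the sheets $l\neq l_0$ and $f=-1/\varphi$ on sheet $l_0$. Then $J=0$.

*Step 3: deformation.* We solve the equations $J=0$ for all labels simultaneously. The unknowns are $\delta$ and one vector $c$ for each label.

At the base point, (9) shows that the variation of $\log f$ on sheet $l$ is congruent modulo $\omega$ to
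$$\frac{\dot c_l}{c_l}+\sum_{\alpha\text{ assigned}}\frac{\dot\delta_\alpha}{\tau-\alpha}.$$
By (7) and the choice of the assigned points, these classes can be prescribed independently for all labels and sheets. So the linearized system is surjective.

The implicit function theorem gives a solution for all small $(\varepsilon,\vartheta)$, which tends to the initial one as $(\varepsilon,\vartheta)\to0$. Each resulting *factor* $f$ lies in $\mathcal O$ and so has no nonreal poles. A principal divisor has degree zero, so (10) implies that $f$ has no nonreal zeros and that no $h_l$ vanishes. Thus $1/f\in\tilde{\mathcal O}$. Since $\tilde{\mathcal O}$ is integral over $\mathcal O$, it follows that $1/f\in\mathcal O$.

*Step 4: positivity.* Form a list with unit weights. It contains all the factors, and all products of three factors that have the same $l_0$ and consecutive values of $\nu$. The six groups of nodes involved in such a product come from six different sets $S_\nu$. Hence each listed element and its reciprocal lie in $V(A)$. Assign their residues to their designated poles. By (10), this represents them by vectors of $\mathcal V$ that are continuous at the base point.

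At the base point, a listed element equals $-1/z$ on sheet $l_0$ and $z$ on the other sheets, with $z$ as in Lemma 4.3. Modulo $\mathcal W$, the element and its reciprocal have the same vector, namely that of $-(z+1/z)$ placed on sheet $l_0$ alone. The form on $(\mathcal V/\mathcal W)^*$ is therefore a sum of squares. It is positive definite provided that these vectors span $\mathcal V/\mathcal W$.

Modulo $\mathcal W$, every vector in $\mathcal V$ is a sum of vectors in $\mathcal V$ supported on single sheets. Consider one of the latter. By (7) and Lemma 4.3, we can subtract a combination of our vectors that removes its residues on $S_\nu\times\{\iota\}$ and otherwise changes only the constant and the residues on $S_{\nu+1}\times\{0\}$. Do this first for $\iota=1$ and all $\nu$, and then for $\iota=0$ and $\nu=0,\dots,4$. The remainder has residues only on $S_5\times\{0\}$, so it lies in the span by Lemma 4.3.

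Thus the form is positive definite at the base point, and by continuity nearby. Composing functionals with $\Lambda$ gives $W(A)\prec V(A)$. Finally, choose $\vartheta$ to move $\xi$ to $\xi'$ and the other points of $\Xi$ off $E$, and take $S'=S_1$. □

**Proof of Theorem 4.1.** If $|A\cap A'|\ge2m$, then (6) and (7) give $V(A\cup A')=V(A)+V(A')$. By Lemma 3.1(b), the union of two admissible sets with $2m$ common points is admissible.

Cover $\mathbb P$ by finitely many of the arcs $I$ of Lemma 4.4, and take $|\varepsilon|$ below the corresponding bounds. Every finite subset of one set $I\setminus E$ then lies in an admissible set. By adjoining $2m$ points from each overlap, we obtain the same conclusion for every finite subset of $\mathbb P\setminus E$.

By (H3), $-A$ is admissible whenever $A$ is. We can therefore make $A$ symmetric, by first adjoining a symmetric set of $2m$ points and then passing to $A\cup(-A)$.

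By Lemma 3.1(a), it remains to show that $V(A)\prec\tilde V(A)$ whenever $A$ contains a suitable finite subset of $\mathbb P\setminus E$. The $\mathcal R$-module $\tilde{\mathcal O}/\mathcal O$ is finitely generated and torsion. So it is annihilated by a nonconstant real polynomial $\chi$ without real zeros. Choose $\psi\in\mathbb R[\tau]$ with $\psi^2\equiv-1\pmod\chi$, and a real basis $(g_j)$ of $\tilde{\mathcal O}/\chi\tilde{\mathcal O}$.

For small $\eta>0$, the class $\psi+\eta g_j$ has the inverse $-\psi+\eta g_j+O(\eta^2)$. By Lemma 4.2, this class contains a function $z_j$ whose zeros and poles are real, simple and not over $E$. Suppose that they all lie over $A$.

A functional $F$ on $\tilde V(A)$ that vanishes on $V(A)$ extends to $\tilde{\mathcal O}/\mathcal O$. On this finite-dimensional space,
$$\sum_jF(z_j)F(1/z_j)=\eta^2\sum_jF(g_j)^2+O(\eta^3)\|F\|^2.$$
This form is positive definite for small $\eta$, independently of $A$. □

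## 5. Trajectories that trace a given arc

In this section we prove sufficiency. Fix an arc that satisfies one of the conditions of Theorem 1.1. Let $D_0$ be the set of real poles of $\gamma$ of order at most two. Let $D_1$ be the set of the remaining poles. These are flat, and they occur only in case (c).

For $c\in D_1$, write $\gamma=h_cw_c+O(1)$, where $w_c$ is real and $h_c$ is a real linear form in $\gamma$. Make the same choices at conjugate points. Put $r(\tau)=(\tau^2-1)/(\tau^2+1)$.

**Lemma 5.1.** *There is a family $H_\varepsilon$ satisfying (H1)–(H3) such that, for all small $\varepsilon\neq0$ of a suitable sign, there is a real holomorphic map $\pi:X\to C$ with the following properties.*

*(a) On the first sheet, $\pi$ maps $\tau=0$ to $p$, and maps small $\tau>0$ injectively to the chosen side of $p$.*

*(b) The points above $D_0$ lie over $\tau=\pm1$, and $\pi$ is unramified at them.*

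*(c) The points above $c\in D_1$ lie over $\tau=\pm i$, and near them $\gamma\circ\pi=\varepsilon r(\tau)w_c+O(1)$.*

**Proof.** Let $D=\{p_1=p,p_2,\dots,p_d\}$ be a large set of real points that contains $D_0$ and misses $D_1$. By the Riemann–Roch theorem, there is a real function $g$ with simple poles exactly at $D$ such that $1/g-h_c$ is regular at each $c\in D_1$.

There is also a real function $g_1$ with at most simple poles, all in $D\setminus D_0$, such that $g_1/g$ is regular on $D_1$ and equals $1$ at $p$. Put $u_\varepsilon=(1-\varepsilon g_1)/g$. For small $\varepsilon$, this function has the same pole divisor as $1/g$. It vanishes on $D_0$, and $u_\varepsilon(p)=-\varepsilon$.

Choose a real function $v$ that takes distinct values on $D$ and has poles only at the poles of $1/g$. The characteristic polynomial of $v$ over $\mathbb R(u_\varepsilon)$ has degree $d$. Its coefficients are polynomials in $u_\varepsilon$ whose degrees are bounded independently of $\varepsilon$. Substitute $u_\varepsilon=\varepsilon r(\tau)$ to obtain $H_\varepsilon$. Conditions (H2) and (H3) are then clear.

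For $\tau\in\mathbb P$, the equation $u_\varepsilon=\varepsilon r(\tau)$ has one real solution near each $p_l$, analytic in $(\tau,\varepsilon)$. This gives (H1).

The functions $u_\varepsilon$ and $v$ generate the function field of $C$. Hence there is a map $\pi$ with $u_\varepsilon\circ\pi=\varepsilon r$. Properties (b) and (c) follow from this identity. Since $r=-1+2\tau^2+\cdots$, property (a) holds for one sign of $\varepsilon$. □

Take $E=\{1,-1,\infty\}$ if a feasible trajectory is required, and $E=\{\infty\}$ otherwise. Fix $\varepsilon$ so that both Theorem 4.1 and Lemma 5.1 apply.

These results suffice for the strictly monotone cases. In the other cases we must create poles at individual points of certain fibers. Let $\mathfrak p$ be $\{1\}$, $\{-1\}$ or $\{i,-i\}$, and put $Y_0=\tau-1$, $\tau+1$ or $\tau+1/\tau$, respectively.

**Lemma 5.2.** *Let $f_j$ be finitely many real rational functions that are finite and positive on $\mathfrak p$, and let $E'\subset\mathbb P\setminus\mathfrak p$ be finite. Then there is a real rational function $\rho$, positive on $\mathfrak p$, such that each $\rho f_j$ is a positive combination of real rational functions that equal $1$ on $\mathfrak p$ and have only simple zeros and poles, all in $\mathbb P\setminus E'$. If $\mathfrak p=\{i,-i\}$, then $\rho$ can be taken even.*

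**Proof.** Suppose first that $\mathfrak p=\{\tau_0\}$ is real. Choose $\rho$ with $\rho(\tau_0)=1$ such that every $\rho f_j$ has only simple poles, all in $\mathbb R\setminus E'$. Then
$$\rho f_j=f_j(\tau_0)+\sum_\alpha k_\alpha\frac{\tau-\tau_0}{\tau-\alpha}.$$
Transfer a small positive part of the constant term to each summand. For generic choices, the zero of each summand avoids $E'$.

Now let $\mathfrak p=\{i,-i\}$. Write $f_j=N_j/N_0$, where each $N_j$ and $N_0$ is a real polynomial of degree at most $2h$, positive at $i$, divided by $(1+\tau^2)^h$. We can take $h$ to be an even integer and $N_0$ an even function. Then $\theta^hN_j$ is a polynomial in $\theta$ of degree at most $2h$, and it is positive at $\theta=0$.

Take a large even number of distinct roots of unity $\zeta_l$ very close to $1$, and put
$$z(\theta)=\prod_l\frac{1+\zeta_l\theta}{1-\zeta_l\theta}=1+z_1\theta+z_2\theta^2+\cdots.$$
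This function is real on the circle, and $|z_1|,\dots,|z_{2h}|$ can be made as large as we wish.

Choose an even integer $M>4h$ such that all $\zeta_l^M=1$ and no point of $E'$ satisfies $\theta^M=-1$. Then $(1-\theta^M)z=\sum_{l=0}^M\sigma_l\theta^l$, where $\sigma_l=z_l$ for $0<l<M$, $\sigma_0=1$, and $\sigma_{M-l}=-\bar\sigma_l$.

Average $z(\zeta\theta)$ over the roots of $\zeta^M=-1$, with the weights $1+2\operatorname{Re}\sum_{l=1}^{2h}k_l\zeta^{-l}$. The result is
$$\frac{R(\theta)+\theta^M\bar R(1/\theta)}{1+\theta^M},\qquad R=1+\sum_{l=1}^{2h}k_lz_l\theta^l,$$
where $\bar R$ has the conjugate coefficients. Choose the $k_l$ so that $R$ is a positive multiple of $\theta^hN_j$. The weights are positive because the $z_l$ are large. The average is then a positive multiple of $\rho f_j$, where
$$\rho=N_0\,\frac{\theta^h+\theta^{M-h}}{1+\theta^M}.$$
This function is real, even in $\tau$, and positive at $\pm i$. □

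An *orbit* is a real point or a conjugate pair of points in $\tau^{-1}(\mathfrak p)\subset X$. For an orbit $Z$, we say that a real meromorphic function $f$ has *type $Z$* if:

- $f=Y_0+O(Y_0^2)$ at $Z$, or equivalently $1/f-1/Y_0$ is regular at $Z$;
- $f$ is finite and nonzero at the other points over $\mathfrak p$;
- all its remaining zeros and poles are real, simple and not over $E$.

**Lemma 5.3.** *There is a real rational function $Y(\tau)$ that, for every orbit $Z$, is a positive combination of functions of type $Z$. It vanishes on $\mathfrak p$, and it can be taken odd if $\mathfrak p=\{i,-i\}$.*

**Proof.** Fix $Z$. Let $\mathcal A$ be the affine space of real meromorphic functions that are regular over $\mathfrak p$ and equal to $Y_0+O(Y_0^2)$ at $Z$. Let $\mathcal M$ be the module generated by $\mathcal A$ over the local ring of real rational functions regular on $\mathfrak p$. This module is finitely generated, and it contains $Y_0^2f$ for every real $f$ regular over $\mathfrak p$.

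The class of an element of $\mathcal A$ in the finite-dimensional space $\mathcal M/Y_0\mathcal M$ therefore depends only on its expansion modulo $Y_0^3$. By Lemma 4.2, the classes of functions of type $Z$ are dense in the image of $\mathcal A$. Choose functions $g_j$ of type $Z$ whose classes are the vertices of a full-dimensional simplex in this image, with the class of $Y_0$ in its interior.

By Nakayama's lemma, the $g_j$ generate $\mathcal M$. Hence $Y_0=\sum_jf_jg_j$, where the $f_j$ are real rational functions whose values on $\mathfrak p$ are the positive barycentric coordinates.

Apply Lemma 5.2 to the functions $f_j$ for all the orbits at once. Let $E'$ consist of the points outside $\mathfrak p$ that belong to $E$ or lie under a zero or pole of some $g_j$. Multiplying $g_j$ by a function supplied by that lemma preserves its type. So $Y=\rho Y_0$ has the required properties. □

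**Proof of sufficiency in Theorem 1.1.** In the strictly monotone cases, Lemma 5.3 is not used. In the feasible monotone case of (b), apply it to $\mathfrak p=\{1\}$ and to $\mathfrak p=\{-1\}$. In case (c), apply it to $\mathfrak p=\{i,-i\}$.

*Step 1: the parameter.* Take $A$ from Theorem 4.1. Require it to contain $0$ and $\sqrt5/2$, and also $\pm1$ if $E=\{\infty\}$. Require it also to contain the positions of all zeros and poles, other than $Z$ itself, of the functions of type $Z$ supplied by Lemma 5.3. Define
$$\lambda=\frac1\tau+\sum_{\alpha\in A,\ \alpha>0,\ \alpha\ne1}\frac{c_\alpha\tau}{\tau^2-\alpha^2},\qquad s=\frac1\lambda .$$
Choose $c_\alpha>0$ so that $\lambda(\pm1)=0$ and $c:=\sum c_\alpha\le\frac12$. To do so, take $c_{\sqrt5/2}$ near $\frac14$ and the other coefficients small. Note that $\lambda^{-1}(\mathbb P)=\mathbb P$, and that $s$ is a local coordinate at $\tau=0$.

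In the feasible cases, put $U=\operatorname{span}\{\lambda\}$ and $V_0=\tilde V(A)$. Otherwise put $U=\operatorname{span}\{\lambda,s\}$ and $V_0=\tilde V(A)+W(A')$, where $A'\subset\mathbb P$ is the set of zeros of $\lambda$. In both cases, Lemma 3.1 and Theorem 4.1 give $U\prec V_0$.

For each orbit $Z$ in use, let $h_Z$ be the reciprocal of one of its functions of type $Z$. Put $V=V_0+\operatorname{span}\{h_Z\}$. We claim that
$$(\gamma_j\circ\pi-\gamma_j(p))\,\lambda\in V\qquad(1\le j\le k). \tag{11}$$
The poles that come from $\lambda$ are simple and lie over $A$. Over $\pm1$, the factor $\lambda$ lowers the order by one, so no pole remains there in case (a). In the other cases, the remaining simple poles over $\pm1$ are either allowed in $V_0$ or removed by the $h_Z$.

Over $\pm i$, the even function $r\lambda Y_0$ takes a real value. By Lemma 5.1(c), the principal part on each orbit there is that of a real multiple of $1/Y_0$. It is therefore removed by a real multiple of $h_Z$. This proves (11).

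*Step 2: balancing the additional poles.* Fix a set $\mathfrak p$ in use, with its function $Y$. We show that for some $w\in U$ and all large $M$,
$$Mw-Y=\sum_ja_jg_j,\qquad a_j>0,\quad g_j\in V_0,\quad \frac1{g_j}-\frac1{Y_0}\in V_0. \tag{12}$$

If $\mathfrak p=\{\tau_0\}$ is real, take $w=-\lambda$. For large $M$, partial fractions express $Mw-Y$ as a positive combination of the functions $(\tau-\tau_0)(\alpha-\tau_0)/(\alpha-\tau)$, $\alpha\in A$. These functions satisfy the conditions in (12).

If $\mathfrak p=\{i,-i\}$, put $T=\tau^2$ and $\Gamma(T)=\tau\lambda$. Take $w=\lambda+\Gamma(-1)^2s$, which vanishes at $\pm i$. We have $1\le\Gamma(-1)\le1+c$, and
$$\frac1{\Gamma(T)}=\frac1{1+c}+\sum_\beta\frac{c'_\beta}{\beta^2-T},\qquad c'_\beta>0,$$
where $\beta$ runs over the positive zeros of $\lambda$. Setting $T=0$ gives $\sum c'_\beta/\beta^2=c/(1+c)$.

The quotient $w/(\tau(1+T))$ is a rational function of $T$ that vanishes at $\infty$. Its poles $0=T_0<\dots<T_J$ are simple, and they are $0$, the numbers $\alpha^2$ and the numbers $\beta^2$. The residue at $0$ is $1$. The only negative residues are at the $\beta^2$, and their absolute values sum to at most $c(1+c)<1$. So all partial sums of the residues are positive.

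Summation by parts now writes $w$ as a combination, with strictly positive coefficients, of
$$g_j=\tau(1+T)\Big(\frac1{T-T_j}-\frac1{T-T_{j+1}}\Big),\qquad 0\le j\le J,$$
where the second fraction is omitted for $j=J$. The function $Y$ is odd, vanishes at $\pm i$ and lies in $W(A)$, so it is also a linear combination of the $g_j$.

Each $g_j$ lies in $V_0$. Its zeros are simple and lie in $\{i,-i,0,\infty\}$, and $g_j/Y_0$ is positive at $\pm i$. Rescaling the $g_j$ gives (12).

*Step 3: the list.* For each $\mathfrak p$ in use, form a list from the terms of (12) and the terms of the decompositions of $Y$, one decomposition for each orbit. Use the coefficients as weights. Let $F\in U^\perp$. Up to a quadratic form in $F|_{V_0}$, the form of this list equals
$$\sum_ZF(Y)F(h_Z)+F(Mw-Y)F(1/Y_0)=F(Y)\,F\Big(\sum_Zh_Z-\frac1{Y_0}\Big).$$
Both functions on the right belong to $V_0$. So the whole form depends only on $F|_{V_0}$.

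Now add a list that witnesses $U\prec V_0$, with sufficiently large weights. The resulting list in $V$ has a positive semidefinite form. Its elements and their reciprocals span $V$ modulo $U$. In the strictly monotone cases, $V=V_0$ and the form is positive definite.

Finally, pass to germs at $\tau=0$ on the first sheet. Functionals on the space of germs pull back to $V$, so these properties persist. All the germs have at most simple poles. Lemma 3.2 and (11) give a trajectory of the required kind, of which $\gamma\circ\pi$ is an affine function. By Lemma 5.1(a), this trajectory traces the given arc. □

## Appendix

**Proof of Lemma 4.2.** Every component of $X$ is real, has real points, and meets $\Sigma$. We may therefore assume that $X$ is connected.

Let $\mathfrak m$ be $\Sigma$ taken with the prescribed multiplicity. We use two facts about the generalized Jacobian $J_{\mathfrak m}$ (Serre 1988, Chapter V).

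- It is an algebraic group defined over $\mathbb R$. Its complex points are the divisors of degree zero supported outside $\Sigma$, modulo the divisors of functions congruent to $1$ modulo $\mathfrak m$.
- Its invariant differentials correspond to the differentials on $X$ with poles bounded by $\mathfrak m$.

Let $e=\dim J_{\mathfrak m}$. We can choose real points $q_1,\dots,q_e$, outside any given finite set, such that no nonzero differential of this kind vanishes at all of them. The map $(q'_j)\mapsto\sum(q'_j-q_j)$ is then a local diffeomorphism onto a neighborhood of zero in $J_{\mathfrak m}(\mathbb R)$. So every class in the identity component is represented by a divisor supported at real points.

Let $\Delta$ be the part of the divisor of $f$ outside $\Sigma$. A nonreal point $c\notin\Sigma$ can be joined to a real point $c_0$ by a path that avoids $\Sigma$. Hence the class of $c+\bar c-2c_0$ lies in the identity component. It follows that $\Delta$ is equivalent to a sum $\sum\pm p_j$ of real points outside $\Sigma$, possibly with repetitions.

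Choose the $q_j$ again, now distinct from the $p_j$ and not over $E$. Move the $p_j$ slightly to distinct real points not over $E$, and compensate by adding a divisor $\sum(q'_j-q_j)$. This gives an equivalent divisor $\Delta'$ with coefficients $0,\pm1$, supported at real points not over $E$.

There is a unique function $h\equiv1\pmod{\mathfrak m}$ with divisor $\Delta'-\Delta$. By uniqueness it is real. Take $g=fh$. □
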